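\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\U{\mathbb{U}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\cO{\mathcal{O}}
\def\cS{\mathcal{S}}
\def\fp{\mathfrak{p}}
\def\fq{\mathfrak{q}}
\def\fP{\mathfrak{P}}
\def\rank{\operatorname{rank}}

\begin{document}
\title{On the shortest horizon for model predictive control\\
with a generalized terminal state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract - A generalized terminal state constraint lets the predictions of a Model Predictive Control (MPC) law end at any steady state. We determine how short the horizon $N\geq1$ can then be, if the average closed-loop cost is to match the best steady state in the connected set of admissible steady states where operation starts. For generic smooth systems with $n\geq2$ states and $m$ inputs, this is possible if and only if $m\geq2$ and $N\geq\lfloor(n+1)/m\rfloor$. The positive result holds for an exact model, all bounded open constraint sets, all continuous stage costs, and all initial steady states outside a closed set of codimension at least two. It needs no convexity or descent condition, and the horizon can be shorter than the controllability index of every linearization. A randomized receding horizon algorithm achieves the stated performance almost surely. For any shorter horizon, and for any given horizon when $m=1$, there is an open set of systems on which every controller of this type fails, even with a linear cost and box constraints.}

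\section{Introduction}\label{S:Intro}
In Model Predictive Control (MPC, see e.g. \cite{MRRS}), the size of the problem solved at each time step is governed by the prediction horizon $N$. If the predicted state has to end at a prescribed steady state, as in the basic tracking and economic schemes \cite{MRRS,AAR}, the horizon must cover the whole transient. A well-established remedy is to treat the terminal steady state as a decision variable. This device appears as an artificial reference in tracking MPC \cite{LAAC}, and as the \emph{generalized terminal state constraint} in the work of Fagiano and Teel \cite{FT}, which also covers economic costs. It allows the controller to approach a distant operating point through many intermediate steady states, each within reach of a short prediction.\\
How short that prediction can be, for a nonlinear system, is not settled by the existing theory. Fagiano and Teel obtain convergence to a nearly optimal terminal cost by postulating a horizon within which every non-optimal steady state can be moved to a cheaper one \cite[Assumption 7]{FT}. Such a horizon depends on the system, the constraints and the cost, since it has to span the barriers between local minima. Later economic schemes do without this postulate, but for non-convex problems they guarantee only local optimality \cite{MAA,KMA}. Tracking schemes with a terminal equality constraint assume uniform local controllability, typically through a controllable linearization at every steady state and a horizon no shorter than the controllability index. They also need a convex set of steady outputs \cite{LFAA,Kru}, or a change of coordinates or a path planner that takes the place of convexity \cite{CRLG,KZS}.\\
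We answer the question for generic smooth systems with $n\geq2$ states and $m$ inputs, in the absence of disturbances and model errors. Call a horizon sufficient if, for all bounded open constraint sets and all continuous costs, and from a dense set of initial steady states, the closed loop can do as well on average as the best steady state of the connected component in which it starts. We prove that $N\geq1$ is sufficient for almost every system exactly when
\begin{equation}\label{E:threshold}
m\geq2\qquad\text{and}\qquad (N+1)\,m\geq n+2 ,
\end{equation}
and that otherwise it is insufficient for an open set of systems. The second inequality is the same as $N\geq\lfloor(n+1)/m\rfloor$. The terminal constraint imposes $n$ equations on $(N+1)m$ predicted inputs, so \eqref{E:threshold} asks for two spare variables. With no spare variable the terminal steady state can be frozen. With one it can move, but the motion can be irreversible. With two, commutators of the available moves generically produce all the missing directions, even if no linearization is controllable in $N$ steps. The second input is needed to go around the steady states at which controllability is lost.\\
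Several of the tools are classical. Steering along a path of steady states is the quasi-static method of \cite{CT}. We use the Chow--Rashevskii theorem \cite{AS} and the stability of full-rank reachability under perturbations \cite{Su}; see \cite{JS} for Lie brackets in discrete time. The bracket condition is known to be generic for freely chosen vector fields \cite{Lo}. That result does not apply directly here, because our fields are all determined by the Jacobian of the model, and we use an argument from differential algebra instead. The counterexamples rest on quadratic drifts of the kind studied in \cite{KKC,BM}.\\
Section \ref{S:ProFor} states the problem, and Section \ref{S:Motion} describes how the terminal steady state can be moved. Section \ref{S:Guar} gives the algorithm and proves that \eqref{E:threshold} is sufficient; Section \ref{S:Nec} proves that it is necessary. Examples and conclusions follow in Sections \ref{S:Ex} and \ref{S:Concl}.

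\section{Notation and problem formulation}\label{S:ProFor}
The system is
\begin{equation}\label{E:system}
x(t+1)=f(x(t),u(t)),
\end{equation}
where $f:\R^n\times\R^m\to\R^n$ is of class $C^\infty$. The constraint sets $\X\subset\R^n$ and $\U\subset\R^m$ are bounded and open; for closed constraints one takes the interiors. A pair $(x,u)$ is \emph{admissible} if it lies in $\X\times\U$. The stage cost $l$ is continuous on the closure of $\X\times\U$, with modulus of continuity $\alpha_l$. We write $|\cdot|$ for the Euclidean norm and $C$ for positive constants that may change from line to line. The set of steady states is
\[
\cS\doteq\{(x,u)\in\R^{n+m}:f(x,u)=x\},
\]
and a \emph{component} is a connected component of $\cS\cap(\X\times\U)$.

Fix $N\geq1$ and let $d\doteq(N+1)m$. A sequence $V=(v_0,\ldots,v_N)\in\R^d$ and a state $x$ give the predictions $x_0=x$, $x_{j+1}=f(x_j,v_j)$. The generalized terminal state constraint of \cite{FT} is
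\begin{equation}\label{E:terminal}
g(x,V)\doteq f(x_N,v_N)-x_N=0 .
\end{equation}

\begin{definition}(Plans, closed loops, transfers)
$V$ is a \emph{plan} at $x$ if \eqref{E:terminal} holds and $(x_j,v_j)$ is admissible for $j=0,\ldots,N$. The plan \emph{ends} at the steady state $(x_N,v_N)$. A \emph{closed loop} is a trajectory of \eqref{E:system} in which each $u(t)$ is the first entry of a plan at $x(t)$. A \emph{transfer} from $s=(x,u)\in\cS$ to $s'\in\cS$ is a plan at $x$ that ends at $s'$.
\end{definition}

Nothing is assumed about how plans are selected. The definition therefore covers the algorithms of \cite{FT}, and their variants with other costs, memory or randomization. If $V$ is a plan at $x$, the \emph{shifted plan} $(v_1,\ldots,v_N,v_N)$ is a plan at $x_1$. By using successive shifts, a closed loop can follow any plan to its end in $N$ steps. Performance is measured by
\[
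\overline J_\infty\doteq\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}l(x(t),u(t)).
\]

\begin{definition}\label{D:suff}(Sufficient horizon)
$N$ is \emph{sufficient} for $f$ if, for all $\X$, $\U$ and $l$, every component $\cC$ has a dense subset from each point of which some closed loop achieves $\overline J_\infty\leq\inf_{\cC}l$.
\end{definition}

\begin{definition}(Almost every system)
A property holds for \emph{almost every} system if there is an integer $r$, depending only on $n,m,N$, such that for every smooth $f_0$ it holds for $f_0+\theta$ for Lebesgue-almost every polynomial map $\theta$ of degree at most $r$.
\end{definition}

This is a form of prevalence \cite{HSY}. It implies that the property is dense for uniform convergence of all derivatives on compact sets, which is the topology used below.

\section{Motion of the terminal steady state}\label{S:Motion}
At any point $(x,u)$ let $A=\partial_xf$, $B=\partial_uf$ and $R_j=[B,AB,\ldots,A^{j-1}B]$. Define the matrices $P$ and $E$ by
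\[
PV\doteq\Big(\sum_{j=0}^{N-1}A^{N-1-j}Bv_j,\;v_N\Big),\qquad E\doteq[A-I,\;B]\,P .
\]
At a steady state they are the derivatives of $(x_N,v_N)$ and of $g$ with respect to $V$, evaluated at $\overline V=(u,\ldots,u)$. The blocks of $E$ are $B$ and $(A-I)A^jB$, $j<N$. Hence
\begin{equation}\label{E:ranks}
\rank P=m+\rank R_N,\qquad \rank E=\rank R_{N+1}.
\end{equation}
Let
\[
\Delta\doteq\det(EE^\top),\qquad \Pi\doteq\Delta I-E^\top\operatorname{adj}(EE^\top)E .
\]
If $\Delta>0$, then $\Pi/\Delta$ is the orthogonal projector onto $\ker E$. If $\Delta=0$, then $\Pi=0$.

\begin{definition}(Regular steady states, terminal fields)
A steady state is \emph{regular} if $\Delta>0$, i.e. if $\rank R_{N+1}=n$. The set of admissible regular steady states is $\cG$. The \emph{terminal fields} $X_1,\ldots,X_d$ are the columns of $P\Pi$.
\end{definition}

The terminal fields are vector fields on $\R^{n+m}$ whose entries are polynomials in $(A,B)$. Since $E\Pi=0$, their flows preserve $f(x,u)-x$. At a regular steady state $[A-I,\,B]$ is onto, so $\cG$ is an $m$-dimensional manifold, open in $\cS$, to which the $X_i$ are tangent. On $\cG$, the combinations of the $X_i$ with smooth coefficients are exactly the fields $PV$, with $V$ a smooth section of $\ker E$.

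Fix a smooth function $\psi\geq0$ that is positive exactly on $\X\times\U$, and put
\[
\rho\doteq\psi\Delta,\qquad Y_a\doteq\psi P\Pi a\quad(a\in\R^d).
\]
Then $\cG=\{s\in\cS:\rho(s)>0\}$. The fields $Y_a$ have compact support and vanish where $\rho=0$. Their flows are therefore complete and leave $\cG$ invariant. The first result shows that transfers can follow these flows, with estimates that remain uniform near the constraints and near the non-regular steady states. The pseudoinverse of $E$ is denoted by $E^\dagger$.

\begin{proposition}\label{P:step}
There are $h_0,C>0$ with the following property. For $s=(x,u)\in\cG$, $|a|\leq1$ and $0<h\leq h_0$, the iteration
\begin{equation}\label{E:iter}
W_0=h\psi\Pi a,\qquad W_{i+1}=W_i-E^\dagger g(x,\overline V+W_i),
\end{equation}
with $\psi,\Pi,E$ evaluated at $s$, converges to a limit $W$, and $\overline V+W$ is a plan at $x$. This plan ends at a point $s^+\in\cG$ that depends continuously on $(s,a)$ and satisfies
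\begin{equation}\label{E:step}
|s^+-s-hY_a(s)|\leq Ch^2 .
\end{equation}
\end{proposition}
\begin{pf}
Write $g(x,\overline V+W)=EW+G(W)$. Since $\X\times\U$ is bounded, $|G(W)|\leq C|W|^2$ and $\|DG(W)\|\leq C|W|$ for $|W|\leq1$, uniformly in $s$. The singular values of $E$ are bounded and $\Delta$ is the product of their squares, so $\|E^\dagger\|\leq C/\rho(s)$. Moreover $|W_0|\leq h\rho(s)$.

Every iterate has projection $W_0$ onto $\ker E$, so \eqref{E:iter} reads $W_{i+1}=W_0-E^\dagger G(W_i)$. On the ball $|W|\leq2h\rho(s)$, the map $E^\dagger G$ is bounded by $Ch^2\rho(s)$ and has Lipschitz constant at most $Ch$. For small $h_0$ the iteration is thus a contraction of this ball, with factor at most $1/2$. The convergence is uniform, so the limit $W$ is continuous in $(s,a)$. It satisfies $|W-W_0|\leq Ch^2$ and $EW=-G(W)$, which is \eqref{E:terminal}.

All predicted pairs lie within $Ch\rho(s)$ of $s$. As $\rho$ is globally Lipschitz, its value at these pairs is at least $(1-Ch)\rho(s)>0$. They are therefore admissible, and $s^+\in\cG$. Finally $s^+=s+PW+O(|W|^2)$, which gives \eqref{E:step}.
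\end{pf}

A \emph{word} of length $k$ is a sequence $w=(a_1,\ldots,a_k)$ of points of the open unit ball of $\R^d$. Its inverse is $(-a_k,\ldots,-a_1)$. Let $\Phi(s,w)$ be the point reached from $s$ by following $Y_{a_1},\ldots,Y_{a_k}$ for one unit of time each. To \emph{execute} $w$ with integer resolution $q\geq1/h_0$ means to carry out, for each letter in turn, $q$ transfers of Proposition \ref{P:step} with $h=1/q$. This takes $kqN$ time steps and leads from $s\in\cG$ to a point $\Phi_q(s,w)\in\cG$. The fields $Y_a$ are uniformly bounded and Lipschitz, so \eqref{E:step} and the discrete Gronwall inequality give
\begin{equation}\label{E:euler}
|\Phi_q(s,w)-\Phi(s',w)|\leq e^{Ck}\big(|s-s'|+1/q\big),\qquad s,s'\in\cG .
\end{equation}

The next condition can be checked on a given model. We prove in Section \ref{S:Guar} that \eqref{E:threshold} makes it automatic for almost every system.

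\begin{assumption}\label{A:rank}(Bracket condition)
The set $\cO\subset\cG$ is connected and open in $\cS$. At each of its points, the terminal fields and their iterated Lie brackets span a space of dimension $m$.
\end{assumption}

\begin{proposition}\label{P:word}
Let Assumption \ref{A:rank} hold. For all $s,s'\in\cO$ there is a word $w$ such that $\Phi(s,w)=s'$ and $\partial_w\Phi(s,w)$ has rank $m$.
\end{proposition}
\begin{pf}
Since $\psi>0$ on $\cO$, the fields $Y_a$ also satisfy the bracket condition there. The Chow--Rashevskii theorem \cite{AS} states that, under this condition, any two points of a connected manifold are joined by a finite concatenation of flows. So $\cO$ is covered by the images of the countably many smooth maps $\Phi(s,\cdot)$, one for each word length. By Sard's theorem some $s''\in\cO$ is the image of a word at which the rank is $m$. Append a word that leads from $s''$ to $s'$. It acts as a diffeomorphism of $\cG$, so the rank is still $m$.
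\end{pf}

We shall use one family of systems several times. Let $\nu=n-Nm$ satisfy $0<\nu<m$, and split the input as $u=(y,p)\in\R^{m-\nu}\times\R^\nu$. The state consists of a register $\xi_1,\ldots,\xi_N\in\R^m$ and of $z\in\R^\nu$:
\begin{equation}\label{E:register}
\xi_1^+=u,\qquad \xi_{i+1}^+=\xi_i,\qquad z^+=z+p+\chi(\tilde y,y).
\end{equation}
Here $\tilde y$ is the $y$-part of $\xi_1$, and $\chi$ is a polynomial with $\chi(y,y)=0$. The steady states are given by $\xi_i=u$, $p=0$, and have coordinates $(y,z)$. They are all regular, because over $N+1$ steps the last $N$ inputs set the register and the first $p$ sets $z$. At any state, the solutions of \eqref{E:terminal} are
\begin{equation}\label{E:regplans}
v_0=\cdots=v_N=(\eta,0),\qquad\text{ending at}\quad\big(\eta,\;z+\chi(\tilde y,\eta)\big).
\end{equation}

\section{Guaranteed properties with the shortest horizon}\label{S:Guar}
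The following strategy alternates between a search among steady states and ordinary economic MPC. The terminal cost is allowed to increase during the search.\\

\noindent\textbf{Algorithm 1} \emph{(Receding horizon control with random search)}
{\itshape
\begin{enumerate}
\item (initialization) Choose an integer $q_0\geq1/h_0$. Follow a plan from $x(0)$ to a steady state $s_0\in\cG$. Set $j=1$.
\item (search) Use the resolution $q_04^j$ throughout this round, and let $k_j=\lceil\sqrt j\,\rceil$. Repeat $2^j$ times, independently: draw a word with length uniform in $\{1,\ldots,k_j\}$ and independent letters uniform in the unit ball; execute it; record the stage cost of the steady state reached; execute its inverse.
\item Execute the word with the lowest record. Call $s_j$ the steady state reached.
\item (economic MPC) For $16^j$ steps, apply the first entry of a plan that ends at $s_j$ and whose cost $J=\sum_{i=0}^{N-1}l(x_i,v_i)$ does not exceed that of the shifted previous plan. Then follow the last plan to $s_j$.
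\item Execute the inverse of the word used in 3), set $j=j+1$ and return to 2).
\end{enumerate}}

No global optimization is involved. Steps 2), 3) and 5) use only the iteration \eqref{E:iter}, and step 4) can use any local solver that does not worsen its starting point.

\begin{thm}\label{T:given}
Let Assumption \ref{A:rank} hold.
\begin{description}
\item[a)] (exact steering) Every point of $\cO$ can be moved to every other one by finitely many transfers.
\end{description}
If Algorithm 1 is started with $s_0\in\cO$, and $q_0$ exceeds a bound that does not depend on $l$, then also:
\begin{description}
\item[b)] (recursive feasibility) The algorithm generates a closed loop for every outcome of the random draws. In particular, the constraints hold at all times.
\item[c)] (average performance) Almost surely, $\overline J_\infty\leq\inf_{\cO}l$.
\item[d)] (rate) If $l$ is Lipschitz, then for every $s\in\cO$, almost surely,
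\[
\frac1T\sum_{t=0}^{T-1}l(x(t),u(t))\leq l(s)+O\big(T^{-1/(5m)}\big).
\]
The implied constant depends on the problem data, on $q_0$, on $s$ and on the outcome.
\end{description}
\end{thm}
\begin{pf}
\textbf{a)} Given $s,s'$, take the word of Proposition \ref{P:word}. On a suitable $m$-dimensional affine slice through it, $\Phi(s,\cdot)$ is a local diffeomorphism onto a neighborhood of $s'$ in $\cS$. Use it as a chart centered at $s'$. By \eqref{E:euler}, in this chart the continuous maps $\Phi_q(s,\cdot)$ converge to the identity, uniformly on a small closed ball. For large $q$, the identity minus $\Phi_q(s,\cdot)$ maps the ball into itself. Brouwer's theorem gives a fixed point, which is a word $w$ with $\Phi_q(s,w)=s'$.

\textbf{b)} By Proposition \ref{P:step}, every transfer requested by the algorithm exists and ends in $\cG$. In step 4) the shifted plan is always available.

\textbf{c)-d)} Let $b_j$ be the steady state at which round $j$ begins. Under $\Phi$, a word followed by its inverse is the identity. By \eqref{E:euler}, executing such a pair in round $j$ displaces the steady state by at most $e^{2Ck_j}4^{-j}/q_0$. There are $2^j+1$ pairs in the round, so the displacements of all rounds sum to at most $C/q_0$. For large $q_0$, every $b_j$ thus lies in a fixed compact neighborhood $\cK\subset\cO$ of $s_0$. A second use of \eqref{E:euler} shows that each steady state reached by a drawn word $w$, in step 2) or 3), lies within
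\[
\eta_j=C\,2^{-j}e^{C\sqrt j}
\]
of $\Phi(b_j,w)$.

Fix $s\in\cO$. For $b\in\cK$, Proposition \ref{P:word} provides a full-rank word from $b$ to $s$. By the submersion theorem with parameters, for all $b'$ near $b$ and all $\epsilon\leq1$, the words of that length with $|\Phi(b',w)-s|\leq\epsilon$ have volume at least a constant times $\epsilon^m$. Cover $\cK$ by finitely many such neighborhoods. We obtain $c>0$ such that, for all large $j$ and conditionally on the earlier rounds, each drawn word satisfies
\[
\Pr\big(|\Phi(b_j,w)-s|\leq\epsilon\big)\geq c\,\epsilon^m/k_j .
\]
Take $\epsilon_j=2^{-4j/(5m)}$. The probability that all $2^j$ words miss is at most $\exp(-c\,2^{j/5}/k_j)$, which is summable. Also $\eta_j\leq\epsilon_j$ for large $j$. By the Borel--Cantelli lemma, almost surely, the lowest record is eventually at most $l(s)+\alpha_l(2\epsilon_j)$. The point $s_j$ is within $2\eta_j$ of the point where that record was taken. Hence
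\begin{equation}\label{E:record}
l(s_j)\leq l(s)+2\alpha_l(2\epsilon_j)\quad\text{for all large }j .
\end{equation}

In step 4), comparison with the shifted plan gives, as in \cite{AAR},
\[
J(t+1)\leq J(t)-l(x(t),u(t))+l(s_j).
\]
Since $J$ is bounded, the first $\tau$ steps of this phase cost at most $\tau\,l(s_j)+C$. The rest of round $j$ lasts $O(\sqrt j\,8^j)$ steps. If $T$ falls in round $j\geq2$, then $T\geq16^{j-1}$, and \eqref{E:record} yields
\[
\sum_{t<T}\big(l(x(t),u(t))-l(s)\big)\leq C'+\sum_{i\leq j}\Big(C\sqrt i\,8^i+2\cdot16^i\alpha_l(2\epsilon_i)\Big),
\]
with $C'$ almost surely finite. The right side is $o(16^j)$. Letting $s$ range over a countable dense subset of $\cO$ proves c). If $l$ is Lipschitz, the right side is $O(16^{j(1-1/(5m))})$, which proves d).
\end{pf}

It remains to show that Assumption \ref{A:rank} generically holds on essentially a whole component. By the $r$-jet of $f$ at a point we mean the array of its partial derivatives of orders $1,\ldots,r$. The following lemma is proved in the Appendix.

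\begin{lemma}\label{L:jets}
Let \eqref{E:threshold} hold.
\begin{description}
\item[a)] The pairs $(A,B)$ with $\Delta=0$ form an algebraic set of codimension at least $2$.
\item[b)] There are an integer $r=r(n,m,N)$ and an algebraic set of $r$-jets, of codimension at least $m+1$, with the following property. For every smooth $f$, this set contains the $r$-jet of $f$ at each point where $\Delta\neq0$ and the terminal fields and their brackets span fewer than $m$ dimensions.
\end{description}
\end{lemma}

\begin{thm}\label{T:generic}
Let \eqref{E:threshold} hold. Almost every system has the following properties.
\begin{description}
\item[a)] (steady states) $\cS$ is empty or an $m$-dimensional manifold. Its non-regular points form a closed set that is a finite union of manifolds of dimension at most $m-2$.
\item[b)] (bracket condition) For all $\X$, $\U$ and every component $\cC$, the set $\cO=\cC\cap\cG$ is dense in $\cC$ and satisfies Assumption \ref{A:rank}.
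\end{description}
For these systems Theorem \ref{T:given} applies with $\inf_\cO l=\inf_\cC l$, and $N$ is sufficient.
\end{thm}
\begin{pf}
Take $r$ from Lemma \ref{L:jets} and let $f=f_0+\theta$, with $\deg\theta\leq r$. Map $(x,u,\theta)$ to the pair formed by $f(x,u)-x$ and the $r$-jet of $f$ at $(x,u)$. For fixed $(x,u)$ this is an affine isomorphism in $\theta$, so the map is a submersion.

An algebraic set $\mathcal W$ of jets of codimension at least $c$ is a finite union of manifolds of codimension at least $c$ \cite{BCR}. Apply the parametric transversality theorem \cite{GP} to the pieces of $\{0\}\times\mathcal W$. For almost every $\theta$, the steady states whose jet lies in $\mathcal W$ then form a finite union of manifolds of dimension at most $(n+m)-(n+c)=m-c$. There are none if $c>m$.

Taking for $\mathcal W$ the whole space, and then the set of Lemma \ref{L:jets}-a), gives a). Taking the set of Lemma \ref{L:jets}-b) shows that the bracket condition holds at every regular steady state. None of this involves $\X$ or $\U$. Finally, a component $\cC$ is a connected open subset of the manifold $\cS$, so by a) its regular points are dense. A path between two of them can be made transverse to the manifolds in a), and it then misses them, because their codimension is at least two. Hence $\cC\cap\cG$ is connected.
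\end{pf}

\begin{remark}
The initial state need not be a steady state. By the implicit function theorem, a plan ending in $\cG$ exists at all states near a regular admissible steady state. If the system of Theorem \ref{T:generic} is also a submersion, then $(x,V)\mapsto(x_N,v_N)$ is an open map, so such plans exist on a dense subset of the whole feasibility set.
\end{remark}

The same number of steps suffices under fast sampling, when the prediction covers an arbitrarily short time.

\begin{corollary}\label{C:sampled}
Let Assumption \ref{A:rank} hold for $f=x+\varphi(x,u)$, and let $s,s'\in\cO$. For every small enough sampling time $\tau$, the zero-order-hold discretization of $\dot x=\varphi(x,u)$ can be moved from $s$ to $s'$ by finitely many transfers with horizon $N$.
\end{corollary}
\begin{pf}
Cut $\varphi$ off outside a large ball. The discretization is $x+\tau\varphi_\tau$, where $\varphi_\tau$ vanishes on $\cO$ and tends to $\varphi$ with all derivatives as $\tau\to0$. Choose a connected open set $\cO'$ that contains $s,s'$ and has compact closure in $\cO$. Finitely many brackets suffice on this closure, so for small $\tau$ Assumption \ref{A:rank} holds on $\cO'$ for the system $x+\varphi_\tau$. Passing to $x+\tau\varphi_\tau$ replaces $P$ by $PQ$ and $E$ by $\tau EQ$, where $Q$ is a constant invertible matrix: it comes from a change of basis of the polynomials of degree less than $N$. Regularity and the smooth combinations of the terminal fields are therefore unchanged. Theorem \ref{T:given}-a) applies.
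\end{pf}

\section{Necessity of the bound}\label{S:Nec}
A closed loop can change its plan at every step and need never come to rest. It may thus reach steady states that no sequence of transfers reaches. The next result takes all such behavior into account.

\begin{thm}\label{T:nec}
Let $n\geq2$ and $N\geq1$, and suppose that \eqref{E:threshold} fails. Let $\X=(-1,1)^n$ and $\U=(-1,1)^m$. There are a linear cost $l$ and a polynomial system $f_0$ such that every $f$ close enough to $f_0$, in the $C^3$ norm on a fixed ball, has the following properties.
\begin{description}
\item[a)] One component contains steady states with $l=3/4$ and with $l=-3/4$.
\item[b)] Every closed loop that starts at an admissible steady state with $l>1/2$ satisfies $\liminf_{t\to\infty}l(x(t),u(t))\geq-1/4$.
\end{description}
\end{thm}
\begin{pf}
All maps are considered on fixed bounded sets, large enough for the compositions that occur. ``Close'' means arbitrarily close when $f$ is close enough to $f_0$. We use a standard consequence of the inverse function theorem: a $C^3$-small perturbation of a smooth family of diffeomorphisms is injective on a given compact set, and its inverse is $C^3$-close to the original inverse on a given compact set.

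In each case below, the steady states of $f_0$ form a linear subspace parametrized by $m$ of the coordinates, and $l$ is one of these. Moreover, $f_0(x,u)-x$ is a diffeomorphism in the other $n$ coordinates. The steady states of $f$ thus form a graph that is $C^3$-close to this subspace. Varying $l$ from $3/4$ to $-3/4$, with the other parameters zero, gives an admissible path and proves a). To prove b), we extend the closed loop to $t<0$ by its initial steady state.

\medskip\noindent\emph{Case 1: $(N+1)m\leq n$.} Let $f_0$ store the last $N+1$ inputs in a shift register and map any further states to zero. Let $l=u_1$. Among the entries of $g$ are $v_N-v_{N-1},\ldots,v_1-v_0$, and $v_0$ minus a part of $x$. So $g(x,\cdot)$ is affine and injective. For $f$ close to $f_0$ it remains injective on the convex set $\U^{N+1}$. The only plan at a steady state is then the constant one, and the closed loop never moves.

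\medskip\noindent\emph{Case 2: $(N+1)m=n+1$ and $m\geq2$.} Let $f_0$ be \eqref{E:register}, where now $\nu=m-1$ and $y$ is scalar, with
\[
\chi(\tilde y,y)=\big((y-\tilde y)^2,0,\ldots,0\big),\qquad l=z_1 .
\]
Let $\eta$ be the $y$-part of $v_N$. For $f_0$, the map $V\mapsto(g(x,V),\eta)$ is a diffeomorphism of $\R^d$. For $f$, therefore, the equation \eqref{E:terminal} has a unique solution for each $(x,\eta)$, which is $C^3$-close to \eqref{E:regplans}. Let $s(x,\eta)$ be the steady state at which it ends, $s_x(x,\eta)$ the state part of $s(x,\eta)$, and $F(x,\eta)$ the successor state. By uniqueness, shifting this solution gives the solution at $(F(x,\eta),\eta)$. Hence $s(F(x,\eta),\eta)=s(x,\eta)$, and $N$ iterations of $F(\cdot,\eta)$ lead from $x$ to $s_x(x,\eta)$.

Attach to each steady state $(x,(y,p))$ the vector $\partial_\eta s(x,y)$. In the coordinates $(y,z)$ on $\cS$, this field is $C^2$-close to $\partial/\partial y$. Let $\Psi$ assign to a steady state the value of $z_1$ at which its integral curve meets $y=0$. Then $\Psi$ is $C^2$-close to $z_1$ and constant along the field. Put
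\[
H(x,\eta)=\Psi(s(x,\eta)),\qquad \kappa(x,\eta)=(\partial_\eta H)(F(x,\eta),\eta).
\]
For $f_0$ we have $H=z_1+(\eta-\tilde y)^2$ and $\kappa=0$. For $f$ it follows that $\partial_\eta^2H\geq1$ and that $\kappa$ has an arbitrarily small Lipschitz constant $\epsilon$. By the choice of $\Psi$, we have $\kappa(s_x(x,\eta),\eta)=0$. So
\[
|\kappa(x,\eta)|\leq\epsilon\,|x-s_x(x,\eta)| .
\]

Any closed loop has the form $x(t+1)=F(x(t),\eta_t)$. Let $\delta_t=\eta_t-\eta_{t-1}$, $H_t=H(x(t),\eta_t)$ and $e_t=|x(t)-s_x(x(t),\eta_t)|$. Replacing $\eta_{t-N},\ldots,\eta_{t-1}$ by $\eta_t$ would make $e_t$ zero. Since $F$ and $s$ are Lipschitz,
\[
e_t\leq C\big(|\delta_t|+\cdots+|\delta_{t-N+1}|\big),
\]
with $C$ uniform for $f$ near $f_0$. As $H(x(t),\eta_{t-1})=H_{t-1}$, Taylor's formula gives
\[
H_t-H_{t-1}\geq\kappa(x(t-1),\eta_{t-1})\,\delta_t+\tfrac12\delta_t^2\geq\tfrac12\delta_t^2-\epsilon\,e_{t-1}|\delta_t| .
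\]
Summing, with $\epsilon CN\leq1/4$, we obtain
\[
H_T\geq H_{-1}+\tfrac14\sum_{t=0}^T\delta_t^2 .
\]
Since $H$ is bounded, $\delta_t\to0$ and thus $e_t\to0$. As $\Psi$ is close to $z_1$ and $z_1(0)>1/2$, it follows that $\liminf z_1(t)\geq0$.

\medskip\noindent\emph{Case 3: $m=1$.} Let $l=x_1$, and let $f_0$ be given by
\begin{equation}\label{E:single}
x_1^+=x_1+u,\qquad x_2^+=\tfrac12x_2+u^2+\gamma x_1u,\qquad x_i^+=0\quad(i\geq3),
\end{equation}
with a small $\gamma>0$. The steady states of $f$ form a curve parametrized by $\sigma=x_1$. Let $\zeta$ and $p$ be the deviations of $(x_2,\ldots,x_n)$ and of $u$ from their values on this curve at $\sigma$. On the curve, $\partial\zeta^+/\partial\zeta$ is close to $\operatorname{diag}(\frac12,0,\ldots,0)$. It has a simple eigenvalue $\mu(\sigma)$ near $\frac12$, with a left eigenvector whose first entry is $1$. Replace $\zeta_1$ by the product of this eigenvector with $\zeta$. The whole change of coordinates is $C^2$-close to the identity. In the new coordinates the steady states are $\zeta=0$, $p=0$, and at these points the linear part of $\zeta_1^+$ involves only $\zeta_1$ and $p$.

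Let $\epsilon=0.7^N/4000$. Choose first $\gamma$ small, and then $f$ close to $f_0$. Taylor's formula in $(\zeta,p)$, compared with the case $\gamma=0$, gives for all admissible pairs
\begin{align}
&|\sigma^+-\sigma|\leq2|p|+|\zeta|,\qquad|\zeta^+|\leq0.6|\zeta|+3|p|,\label{E:nf1}\\
&\big|\zeta_1^+-\mu(\sigma)\zeta_1-b(\sigma)p-p^2\big|\leq\epsilon\,(p^2+|\zeta|^2),\label{E:nf2}
\end{align}
where $0.49\leq\mu\leq0.51$ and $|b'|\leq\epsilon$. The function $b$ is close to $\gamma\sigma$, so it has a zero $\sigma^*\in(-\frac14,\frac14)$. We show that no closed loop crosses $\sigma^*$.

Fix $t\geq0$. Consider the trajectory $(\sigma(j),\zeta(j),p(j))$, $j\leq t+N$, formed by the closed loop before time $t$ and the plan used at time $t$. Both $\zeta(j)$ and $p(j)$ vanish for $j<0$ and for $j=t+N$. Define weights and a norm by
\[
\omega_{t+N}=1,\qquad\omega_{j-1}=\mu(\sigma(j))\,\omega_j,\qquad\|y\|^2=\sum_{j\leq t+N}\omega_j|y(j)|^2 .
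\]
The weights sum to less than $4$, so bounded sequences have finite norm. Let $a(j)=|\sigma(j)-\sigma(t+N)|$ and $D=|\sigma(t+N)-\sigma^*|$. From \eqref{E:nf1} and $0.49\leq\omega_{j-1}/\omega_j\leq0.51$ we get
\[
0.7\|\zeta\|\leq0.6\|\zeta\|+3\|p\|,\qquad\|a\|\leq0.75\|a\|+2\|p\|+\|\zeta\| .
\]
Thus $\|\zeta\|\leq30\|p\|$ and $\|a\|\leq128\|p\|$. Now multiply \eqref{E:nf2} at time $j$ by $\omega_j$ and sum over $j<t+N$. The terms in $\zeta_1$ telescope to zero, leaving
\[
\|p\|^2\leq\|b(\sigma)\|\,\|p\|+901\,\epsilon\|p\|^2 .
\]
Hence $\|p\|\leq2\|b(\sigma)\|$. Since $|b(\sigma(j))|\leq\epsilon(D+a(j))$, we find $\|a\|\leq256\,\epsilon(2D+\|a\|)$, and so $\|a\|\leq1024\,\epsilon D$. For $j=t$ and $j=t+1$ we have $\omega_j\geq0.49^N$, and therefore
\[
a(j)\leq0.7^{-N}\|a\|\leq D/2 .
\]
So $\sigma(t)-\sigma^*$ and $\sigma(t+1)-\sigma^*$ both have the sign of $\sigma(t+N)-\sigma^*$, and both vanish if $D=0$. These two values belong to the closed loop. By induction, $x_1(t)>\sigma^*>-1/4$ for all $t$.
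\end{pf}

The results combine into the characterization announced in the Introduction.

\begin{thm}\label{T:main}
For $n\geq2$, $m\geq1$ and $N\geq1$, the following are equivalent:
\begin{description}
\item[a)] $m\geq2$ and $N\geq\lfloor(n+1)/m\rfloor$;
\item[b)] $N$ is sufficient for almost every smooth system;
\item[c)] $N$ is sufficient for a dense set of smooth systems.
\end{description}
\end{thm}
\begin{pf}
Statement a) is \eqref{E:threshold}, so it implies b) by Theorem \ref{T:generic}. Clearly b) implies c). If a) fails, take any system of the open set in Theorem \ref{T:nec}. It has a component with $\inf l\leq-3/4$, and every dense subset of this component meets $\{l>1/2\}$. From there, every closed loop has $\overline J_\infty\geq-1/4$. So c) fails.
\end{pf}

\section{Examples}\label{S:Ex}
\subsection{Linear systems}
For a linear system, the difference between the current plan and the shifted previous one lies in $\ker E$. The terminal steady state is thus confined to a translate of $P\ker E$. By \eqref{E:ranks}, this subspace has dimension $m+\rank R_N-\rank R_{N+1}$. For a controllable system, the dimension is less than $m$ whenever $N$ is below the controllability index, and in particular whenever $N<\lceil n/m\rceil$. If $n$ leaves a remainder between $1$ and $m-2$ on division by $m$, then $\lfloor(n+1)/m\rfloor<\lceil n/m\rceil$. In these dimensions, provided $n>m$, almost every nonlinear system can traverse each component with a horizon at which no controllable linear system can.

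\subsection{A one-step horizon for a system with four states}
Take $N=1$, the unit cubes as constraints, $l=|x|^2$, and
\[
x_i^+=u_i\quad(i=1,2,3),\qquad x_4^+=x_4+u_3+x_1(u_2-x_2).
\]
This is a system of the form \eqref{E:register} with $(N+1)m=n+2$. Its steady states form a linear subspace with coordinates $(x_1,x_2,x_4)$, on which $l$ is strictly convex. At each of them the controllability index is $2$.

Let $0<|c|<1$. Every transfer from $(0,0,c)$ leaves $x_4$ unchanged, and every non-constant one raises the cost. The descent assumption of \cite{FT} therefore fails, and a controller that never lets the terminal cost exceed $c^2$ stays where it is. On the other hand, the terminal fields generate $\partial_{x_1}$ and $\partial_{x_2}+x_1\partial_{x_4}$, whose bracket is $\partial_{x_4}$. So Assumption \ref{A:rank} holds, and Algorithm 1 achieves $\overline J_\infty=0$ almost surely. The mechanism is visible in the four transfers
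\[
(x_1,x_2):\quad(0,0)\to(a,0)\to(a,b)\to(0,b)\to(0,0),
\]
which change $x_4$ by $ab$. With $a=\sqrt{|c|}$ and $b=-c/a$ they reach the origin in four steps.

\subsection{Single-input systems and separate components}
The barrier in Case 3 is caused by the horizon. For $n=2$, system \eqref{E:single} can be steered from $x_1=3/4$ to the steady state $x_1=-3/4$ within the constraints: move $x_1$ slowly, wait until $x_2$ is small, and use the controllable linearization at the target. Yet, with $\gamma$ chosen as in the proof, no closed loop with horizon $N$ does this.

The restriction to one component in Definition \ref{D:suff} also has a simple reason. For a system sampled with step $\tau$, consecutive terminal states differ by $O(N\tau)$. If $\tau$ is small enough for the given $N$, they cannot pass between components whose states are a positive distance apart. The hanging and the upright steady states of the pendulum in \cite{FT} are such components. Passing between them requires a horizon adapted to the system, as used there.

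\section{Conclusions}\label{S:Concl}
For almost every smooth system with at least two inputs, MPC with a generalized terminal state constraint can match the best steady state of the initial component, from any regular steady state, as soon as $(N+1)m\geq n+2$. For $n\geq2$, neither this inequality nor the second input can be dispensed with. The results concern the nominal system and average performance; Algorithm 1 keeps searching, with vanishing frequency, and does not stabilize a steady state. Its rate has an exponent that depends only on the number of inputs, but we have neither optimized this exponent nor bounded the constants. A structured model may be non-generic, in which case Assumption \ref{A:rank} has to be checked directly.

\section*{Appendix}
\emph{Proof of Lemma \ref{L:jets}-a).} Let $c_1,\ldots,c_d$ be the columns of $R_{N+1}$, so that $c_{i+m}=Ac_i$. For $j\leq n$, consider the open set of pairs $(A,B)$ on which $c_1,\ldots,c_{j-1}$ are independent. There the map $(A,B)\mapsto(c_1,\ldots,c_{j+1})$ is a submersion, because it has a smooth local section through every point. Indeed, nearby vectors $c_i'$ are obtained by changing the corresponding columns of $B$, imposing $A'c_i'=c_{i+m}'$ for $i\leq j+1-m$, and keeping $A'=A$ on a fixed complement. This is possible since $m\geq2$ gives $j+1-m\leq j-1$.

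Suppose $\rank R_{N+1}<n$, and let $j\leq n$ be the first index for which $c_j$ depends on the preceding columns. If $j<n$, this condition has codimension $n-j+1\geq2$. If $j=n$, both $c_n$ and $c_{n+1}$ lie in the hyperplane spanned by $c_1,\ldots,c_{n-1}$, which again has codimension $2$.\hfill$\Box$

\medskip\noindent\emph{Proof of Lemma \ref{L:jets}-b).} Let $\cA_r$ be the ring of real polynomials in indeterminates $f^i_\alpha$, $1\leq|\alpha|\leq r$, which stand for the partial derivatives of $f$. Let $\cA_0=\R$ and $\cA=\bigcup_r\cA_r$. The total derivatives $D_jf^i_\alpha=f^i_{\alpha+e_j}$ extend to derivations of $\cA$. A vector $X\in\cA^{n+m}$ acts as the derivation $\sum_jX^jD_j$, and brackets are defined by the usual formula. The terminal fields and $\Delta$ have entries in $\cA_1$. Let $\cI\subset\cA$ be the ideal generated by the entries of all products $Z_1\wedge\cdots\wedge Z_m$, where the $Z_i$ are terminal fields or iterated brackets of them. Put $\cI_r=\cI\cap\cA_r$.

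\medskip\noindent\emph{Step 1: $X\cI\subset\cI$ for each terminal field $X$.} Applied to the entries of a vector $Z$, the derivation $X$ gives $[X,Z]+MZ$, where $M=(D_jX^i)_{i,j}$. Apply $X$ to $Z_1\wedge\cdots\wedge Z_m$ and use the product rule. The bracket terms are products of the same kind. The terms containing $M$ add up to the image of $Z_1\wedge\cdots\wedge Z_m$ under a matrix with entries in $\cA$. All resulting entries lie in $\cI$.

\medskip\noindent\emph{Step 2: $\cI\neq0$.} It suffices to find one system and one point at which the bracket condition holds. If $Nm\geq n$, take a linear system with $\rank R_N=n$. By \eqref{E:ranks}, $P\ker E$ already has dimension $m$. If $Nm<n$, then $m-\nu=(N+1)m-n\geq2$, and we take \eqref{E:register} with
\[
\chi_j(\tilde y,y)=\tilde y_1^{\,j}\,(y_2-\tilde y_2),\qquad j=1,\ldots,\nu .
\]
By \eqref{E:regplans}, the smooth combinations of the terminal fields on $\cS$ include $\partial_{y_i}$ for $i\neq2$, and $\partial_{y_2}+\sum_jy_1^j\partial_{z_j}$. Bracketing the last field $j$ times with $\partial_{y_1}$ gives $j!\,\partial_{z_j}$ at the origin. All $m$ directions are obtained.

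\medskip\noindent\emph{Step 3: if $\fP\subset\cA$ is a prime ideal and $\Delta\notin\fP$, then some terminal field is nonzero modulo $\fP$.} Work over the fraction field of $\cA/\fP$. There $E$ has rank $n$, and $\Pi$ acts on $\ker E$ as multiplication by $\Delta$. If $P\Pi=0$, then $\ker E\subset\ker P$, and \eqref{E:ranks} gives $\rank R_{N+1}-\rank R_N\geq m$. The increments of $\rank R_j$ are non-increasing and at most $m$. So they all equal $m$, and $n=(N+1)m$, contrary to \eqref{E:threshold}.

\medskip\noindent\emph{Step 4: the codimension is unbounded.} For $r\geq1$, let $h_r$ be the least height of a prime ideal of $\cA_r$ that contains $\cI_r$ but not $\Delta$, with $h_r=\infty$ if there is none. If $\fq$ is such a prime at a level $r'>r$, then $\fp=\fq\cap\cA_r$ is one at level $r$. The extension $\fp\cA_{r'}\subset\fq$ is prime and has the same height as $\fp$. So $h_r$ is non-decreasing, and $\fq=\fp\cA_{r'}$ whenever the two heights agree.

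Suppose that $h_r$ is bounded, hence constant for $r\geq r_0$. The primes that attain $h_{r_0}$ are minimal over $\cI_{r_0}$, so there are finitely many. At each level $r\geq r_0$, the extension of one of them contains $\cI_r$. One of them, $\fp$, does so for infinitely many $r$. Then $\fP=\fp\cA$ is a prime ideal that contains $\cI$ but not $\Delta$. It is nonzero by Step 2.

We claim that $XQ\in\fP$ for every $Q\in\fp$ and every terminal field $X$; the argument is classical in differential algebra \cite{Kap}. Since $\fp$ is minimal over $\cI_{r_0}$, there are $H\in\cA_{r_0}\setminus\fp$ and $k\geq1$ with $HQ^k\in\cI$. By Step 1, $X^k(HQ^k)\in\cI\subset\fP$. Modulo $Q$, this element equals $k!\,H(XQ)^k$. The claim follows because $\fP$ is prime.

Let $r\leq r_0$ be the least level such that $\fP\cap\cA_r$ generates $\fP$. Then $r\geq1$, since $\fP$ is nonzero and proper. There are $Q\in\fP\cap\cA_r$, an index $i$ and a multi-index of order $r$ for which $\partial Q/\partial f^i_\alpha\notin\fP$. Otherwise $\fP\cap\cA_r$ would be closed under differentiation in the variables of order $r$. By descending induction on the degree in these variables, it would contain all coefficients of its elements, and level $r-1$ would generate $\fP$.

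By Step 3, choose a terminal field $X$ that is nonzero modulo $\fP$. The polynomial $XQ\in\fP$ is affine in the variables of order $r+1$, with coefficients in $\cA_r$. Since $\fP$ is generated at level $r$, all these coefficients lie in $\fP$. For $|\beta|=r+1$, the coefficient of $f^i_\beta$ is the coefficient of $\lambda^\beta$ in
\[
\Big(\sum_{|\alpha|=r}\frac{\partial Q}{\partial f^i_\alpha}\,\lambda^\alpha\Big)\Big(\sum_{j=1}^{n+m}X^j\lambda_j\Big).
\]
So this product vanishes in the integral domain $(\cA/\fP)[\lambda]$, although neither factor does. This contradiction proves that $h_r\to\infty$.

\medskip\noindent\emph{Step 5: conclusion.} Choose $r$ with $h_r\geq m+1$. At a point where the fields and their brackets span fewer than $m$ dimensions, every element of $\cI$ vanishes. If $\Delta\neq0$ there, the $r$-jet of $f$ is a zero of a minimal prime over $\cI_r$ that does not contain $\Delta$. There are finitely many such primes, each of height at least $m+1$. The union of their real zero sets is an algebraic set of codimension at least $m+1$ \cite{BCR}.\hfill$\Box$

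\end{document}
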